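# Structural Robustness to Noise in Pruned Consensus Networks: Additive Guarantees, Fundamental Limits, and Extremal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much robustness to noise a given consensus network must lose when it is pruned to average degree $k$ and the remaining edges cannot be strengthened. We show that, for any $k\ge2$ and $\epsilon>0$, every connected simple undirected graph with $n$ nodes has a spanning subgraph of average degree at most $k$ in which no effective resistance has grown by more than $(4+\epsilon)/k+C_\epsilon n/k^3$. For the steady state variance of noisy consensus with unit weights, greedy edge deletion loses at most $(1+\epsilon)/k+C_\epsilon n/k^3$. For $3\le k\le n/2$, both bounds have the optimal worst-case order. In particular, $\Theta(n^{4/3})$ edges are necessary and sufficient to guarantee a fixed additive loss. The leading constants $4$ and $1$ are also optimal. When $\sqrt n\ll k\ll n$, the worst-case loss in variance is $(1+o(1))/k$, which is twice the loss of the complete graph. We also determine the order of the worst-case loss among the networks that have a prescribed level of robustness.

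## I. Introduction

In a consensus network, each agent moves its state towards the states of its neighbors. When the agents are disturbed by noise, their disagreement settles at a variance that depends on the interaction graph [2], [3]. Additional edges reduce this variance, but they also consume energy and bandwidth. It is therefore important to know how many edges a network needs.

Yazıcıoğlu, Abbas, and Shabbir [1] define the structural vulnerability $\mathcal H^*(\mathcal G)$ as the least steady state variance attainable with edge weights in $(0,1]$. They prove that average degree $k$ forces $\mathcal H^*$ to be at least about $1/(2k)$, and that large random $k$-regular graphs nearly meet this limit for large $k$. In their design problem, any two agents may be linked. In other words, the graph being pruned is complete.

This paper considers the same trade-off when the available links form an arbitrary graph $\mathcal G$. Any spanning subgraph is at least as vulnerable as $\mathcal G$, and it also obeys the degree limit of [1]. We ask whether these are the only obstacles: *can every network be pruned to average degree $k$ at an additive cost of $\mathcal O(1/k)$?* The answer is positive when $k$ is at least of order $\sqrt n$, and negative when $k=o(\sqrt n)$. Our contributions, all for connected simple undirected graphs, are the following:

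- For $k\ge2$, we show that one subgraph of average degree at most $k$ preserves all the effective resistances up to an additive error of $(4+\epsilon)/k+C_\epsilon n/k^3$. We also show that greedy deletion increases $\mathcal H^*$ by at most $(1+\epsilon)/k+C_\epsilon n/k^3$.

- For $3\le k\le n/2$, we show that the worst-case loss is $\Theta(1/k+n/k^3)$. Among the graphs with $\mathcal H^*\le h$, for any feasible $h$, the second term is replaced by $\min\{n/k^3,\ n^{1/3}h^{2/3}/k\}$.

- For $\sqrt n\ll k\ll n$, we show that the worst-case loss is asymptotic to $1/k$. It is asymptotically attained by unbalanced complete bipartite graphs.

The cap on the weights separates this problem from spectral sparsification [4], [5], its application to consensus networks [6], and resistance sparsification [7], [8]. Those methods compensate for the deleted edges by increasing the remaining weights. Without reweighting, the closest result we know of is the greedy column removal bound of de Hoog and Mattheij [9] and Avron and Boutsidis [10]. For $k\ge 3$, it implies that pruning from average degree $\tilde d$ to $k$ multiplies $\mathcal H^*$ by $\mathcal O(\tilde d/k)$, a factor that can be of order $n/k$. Approximation algorithms for experimental design (e.g., [11]) compete with the best subgraph, but they do not say how good that subgraph is.

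Our proofs use several earlier ideas. Deleting edges one at a time, chosen so that the relevant currents are small, is the approach of Li and Schild [12] to reweighted subspace sparsifiers. That a *single* acyclic flow in a simple graph can be large on only a few edges goes back to [13], [14]. Layered graphs like our extremal examples appear in [15]. The main new step is to find one distribution on the edges under which *every* unit current is small, with the optimal bound.

Section II collects the background material. The results are stated and proved in Section III and illustrated numerically in Section IV. Section V closes with some open questions.

## II. Preliminaries

### A. Notation

Inequalities and absolute values of vectors are element-wise. We write $\mathbf 1_S$ for the indicator vector of a set $S$, $\mathbf 1_u$ for that of $\{u\}$, $\mathbf 1$ for the all-ones vector, and $M^+$ for the pseudoinverse of $M$. Unless stated otherwise, the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

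### B. Graph Theory Basics

Throughout, $\mathcal G=(V,E)$ is a connected simple undirected graph with $V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. It has adjacency matrix $A$, Laplacian $L$, degrees $d_u$, and distances $\delta_{st}$. Its average degree is $\tilde d=2m/n$, and $\tilde\delta$ is the average distance between distinct nodes. The complete graph is $\mathcal K_n$.

A unit current from $s$ to $t$ creates the potential $\phi_{st}=L^+(\mathbf 1_s-\mathbf 1_t)$. The current on an edge $e=\{u,v\}$, $u<v$, is $f_{st}(e)=\phi_{st}(u)-\phi_{st}(v)$. The effective resistance is $r_{st}=\phi_{st}(s)-\phi_{st}(t)$, and we write $r_e=r_{uv}$. We use the following standard facts (e.g., see [16]).

- **(R1)** $r_{st}$ is the maximum of $(g(s)-g(t))^2/g^TLg$ over nonconstant $g$. It is also the minimum energy (sum of squares) of a unit flow from $s$ to $t$, which is attained by $f_{st}$. In particular, $r_{st}\le\delta_{st}<n$.
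- **(R2)** $\sum_{e\in E}r_e=n-1$ (Foster's theorem).
- **(R3)** $|f_{st}(e)|\le r_e$, by reciprocity and the maximum principle.
- **(R4)** $r_e\le1$, with equality if and only if $e$ is a bridge. If $r_e<1$, the Sherman–Morrison formula gives
$$r_{st}(\mathcal G-e)=r_{st}(\mathcal G)+\frac{f_{st}(e)^2}{1-r_e}.$$

### C. Consensus Networks

Consider the dynamics $\dot x=-L_wx+\xi$, where $L_w$ is the Laplacian with edge weights $w$ and $\xi$ is standard white Gaussian noise. The structural vulnerability $\mathcal H^*(\mathcal G)$ is the minimum, over weights in $(0,1]$, of the expected population variance of $x$ in steady state. It is shown in [1] that unit weights are optimal and that
$$\mathcal H^*(\mathcal G)=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_i(L)}=\frac1{2n^2}\sum_{s<t}r_{st}\ \ge\ \frac{(n-1)^2}{2\tilde d n^2}.\tag{1}$$
The least possible value is $\mathcal H^*(\mathcal K_n)=(n-1)/(2n^2)$. Under unit weights, $r_{st}/2$ is the steady state variance of $x_s-x_t$.

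**Definition** (Backbone and Pruning Loss). For a real number $k\ge2$, a *$k$-backbone* of $\mathcal G$ is a connected spanning subgraph with average degree at most $k$. The *pruning loss* of $\mathcal G$ is
$$\Delta_k(\mathcal G)=\min_{\mathcal B}\mathcal H^*(\mathcal B)-\mathcal H^*(\mathcal G),$$
where $\mathcal B$ ranges over the $k$-backbones. We denote the maximum of $\Delta_k(\mathcal G)$ over all $\mathcal G$ with $n$ nodes by $\Delta(n,k)$.

## III. Main Results

By (R4), an edge can be deleted cheaply if it has small resistance and carries little current. We first find such edges, then use them to build backbones, and finally show that the resulting bounds are tight.

### A. Edges That Carry Little Current

We begin by eliminating the nodes of low degree. Fix $0<\tau\le\tilde d$, and let
$$U=\{u:d_u\ge\tau\},\qquad W=V\setminus U,\qquad \Lambda=n/\tau .$$
For $w\in V$, let $\alpha_w\in\mathbb R^U$ be the distribution of the first node of $U$ visited by a simple random walk from $w$. Thus $\alpha_w=\mathbf 1_w$ for $w\in U$, and $\alpha_w(v)=[L_{WW}^{-1}A_{WU}]_{wv}$ for $w\in W$. For $u,v\in U$, define
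$$c_{uv}=\sum_{w\in V}A_{uw}\alpha_w(v)=[A_{UU}+A_{UW}L_{WW}^{-1}A_{WU}]_{uv}.$$
The matrix $c$ is symmetric, nonnegative, and irreducible. It has row sums $d_u$, and $c_{uv}\ge1$ whenever $\{u,v\}\in E$. Let
$$D=\mathrm{diag}(d_u)_{u\in U},\qquad P=D^{-1}c,\qquad M=D-c.$$
Then $P$ is stochastic, and $M$ is a weighted Laplacian whose kernel is spanned by $\mathbf 1$.

For any $s,t\in V$, eliminating the coordinates in $W$ from $L\phi_{st}=\mathbf 1_s-\mathbf 1_t$ shows that the restriction $\phi$ of $\phi_{st}$ to $U$ satisfies
$$M\phi=b,\qquad b=\alpha_s-\alpha_t.\tag{2}$$
Since $b$ is a difference of probability vectors, its sum over any set lies in $[-1,1]$, and $\sum b_u^2\le\sum|b_u|\le2$.

Let $\mu_u=P^T\mathbf 1_u$ be the distribution of one step of $P$ from $u$. We will use the following quantities, none of which depends on $s$ or $t$:
$$R(u,v)=(\mu_u-\mu_v)^TM^+(\mu_u-\mu_v),\qquad \bar R(u)=\sum_vP_{uv}R(u,v),$$
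$$q(u)=\sum_v\frac{P_{uv}^2}{d_v}=\frac{[P^2]_{uu}}{d_u},\qquad \rho(u,v)=16R(u,v)+32\bar R(u)+64q(u).$$
In this subsection, sums over nodes run over $U$ unless indicated otherwise.

**Lemma III.1.** *We have $\sum_ud_uq(u)\le\Lambda$ and $\sum_{u,v}c_{uv}\rho(u,v)\le160\Lambda$.*

*Proof.* Since $\mathcal G$ is simple, $P_{uv}\le\tau^{-1}\sum_{w\in V}\alpha_w(v)$. Hence,
$$\sum_ud_uq(u)=\operatorname{tr}P^2\le\frac1\tau\sum_v\sum_uP_{vu}\sum_{w\in V}\alpha_w(v)=\Lambda .$$
Next, $MP=P^TM$, and $MM^+$ is the projection orthogonal to $\mathbf 1$. This gives the Foster-type identity
$$\sum_{u,v}c_{uv}R(u,v)=2\operatorname{tr}(MPM^+P^T)=2(\operatorname{tr}P^2-1).$$
The left side also equals $\sum_ud_u\bar R(u)$. Therefore, the second sum in the statement is at most $(32+64+64)\Lambda$. ∎

Our next lemma shows that $\rho$ controls the local medians of all the potentials at once.

**Lemma III.2.** *Let $\phi$ be as in (2), and let $\nu(u)$ be a median of $\phi$ under $\mu_u$. Then $|\nu(u)-\nu(v)|\le\rho(u,v)$ for all $u,v\in U$.*

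*Proof.* For a bounded measurable function $\chi$ with bounded support, let $g(w)=\int_{-\infty}^{\phi(w)}\chi$. By the Cauchy–Schwarz inequality,
$$g^TMg\le\int\chi(\theta)^2\sum_{x,w:\ \phi(w)\le\theta<\phi(x)}c_{xw}\big(\phi(x)-\phi(w)\big)\,d\theta\le\int\chi^2,\tag{3}$$
because the inner sum equals the sum of $b$ over $\{\phi>\theta\}$.

Let $T_u(\theta)=\mu_u\{\phi>\theta\}$. For $\chi=T_u-T_v$, we have
$$\int\chi^2=(\mu_u-\mu_v)^Tg\le\sqrt{R(u,v)\,g^TMg}.$$
Together with (3), this yields
$$\int(T_u-T_v)^2\le R(u,v).\tag{4}$$

Fix $u$. Let $J=\{\theta:1/4\le T_u(\theta)\le3/4\}$, which is a bounded and possibly empty interval, and let $\ell$ be its length. If $\theta$ lies strictly between $\nu(u)$ and $\nu(v)$, then $1/2$ lies between $T_u(\theta)$ and $T_v(\theta)$. So either $\theta\in J$ or $|T_u(\theta)-T_v(\theta)|\ge1/4$. Due to (4),
$$|\nu(u)-\nu(v)|\le16R(u,v)+\ell.\tag{5}$$

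To bound $\ell$, take $\chi$ to be the indicator of $J$, and define $\sigma_w\ge0$ by $\sigma_w^2=\sum_xP_{wx}(g(x)-g(w))^2$. By (3), $\sum_wd_w\sigma_w^2\le2\ell$. The difference $|g(x)-g(w)|$ is the measure of the set of $\theta\in J$ that are exceeded by exactly one of $\phi(x)$ and $\phi(w)$. Averaging over $x\sim\mu_w$ and using (4), we obtain
$$\sigma_w\ge\int_J\min\{T_w,1-T_w\}\ge\frac\ell4-\int_J|T_u-T_w|\ge\frac\ell4-\sqrt{\ell R(u,w)}.$$
Now average over $w\sim\mu_u$ and apply the Cauchy–Schwarz inequality:
$$\frac\ell4\le\sqrt{\ell\bar R(u)}+\sum_wP_{uw}\sigma_w\le\sqrt{\ell\bar R(u)}+\sqrt{2\ell q(u)}.$$
Thus $\ell\le32\bar R(u)+64q(u)$, and the claim follows from (5). ∎

Lemma III.1 bounds $\rho$ only on average. To isolate the effect of its large values, we use the divisible sandpile construction (e.g., [17]). We include its short proof.

**Lemma III.3.** *Let $a\in\mathbb R^U$ be nonnegative, and let $\beta$ satisfy $\sum d_ua(u)<\beta\sum d_u$. Then there exists $\omega\ge0$ such that*
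$$a\le\beta\mathbf 1+(I-P)\omega,\qquad\sum_{u:\,\omega(u)>0}d_u\le\frac1\beta\sum_ud_ua(u).$$

*Proof.* Minimize $\frac12\omega^TM\omega+\sum d_u(\beta-a(u))\omega(u)$ over $\omega\ge0$. A minimizer exists, since the objective grows quadratically in $\max\omega-\min\omega$ and increases linearly along $\mathbf 1$.

Let $a'=a-(I-P)\omega$. The optimality conditions give $a'(u)\le\beta$, with equality if $\omega(u)>0$. If $\omega(u)=0$, then $a'(u)=a(u)+(P\omega)(u)\ge0$. Since $\sum d_ua'(u)=\sum d_ua(u)$, the second inequality follows. ∎

We can now prove the key estimate.

**Lemma III.4.** *For any $\mathcal G$ and $0<\epsilon\le1/20$, there is a probability distribution on the edges with $r_e\le n/(\epsilon m)$ such that, for all $s,t\in V$,*
$$\mathrm E\big[f_{st}(e)^2\big]\le\big(2+\mathcal O(\epsilon)\big)\frac n{m^2}+\mathcal O(\epsilon^{-13})\frac{n^4}{m^4}.\tag{6}$$

*Proof.* Set
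$$\tau=\frac{\epsilon m}n,\qquad\gamma=\epsilon^4,\qquad\beta=\frac{161\Lambda}{\gamma\epsilon m}=\frac{161\,n^2}{\epsilon^6m^2}.$$

*(Candidate edges:)* Let $Z=\{u\in U:d_uq(u)>\gamma\}$ and
$$a(u)=\sum_vP_{uv}\rho(u,v)+(PD^{-1}\mathbf 1_Z)(u).$$
By Lemma III.1, $|Z|\le\Lambda/\gamma$ and $\sum d_ua(u)\le160\Lambda+|Z|\le\beta\epsilon m$. Since $\sum_{u\in U}d_u\ge2m-n\tau>\epsilon m$, Lemma III.3 applies and provides a vector $\omega$.

Let $F$ be the set of edges $\{u,v\}$, $u<v$, such that
$$u,v\in U,\qquad\omega(u)=\omega(v)=0,\qquad\rho(u,v)\le\beta,\qquad r_{uv}\le1/\tau.$$
Imposed in this order, each condition excludes at most $\epsilon m$ edges. The reasons are, respectively, the definition of $U$, Lemma III.3, Lemma III.1 with $c_{uv}\ge1$, and (R2). Hence, $|F|\ge(1-4\epsilon)m$.

*(Distribution:)* Choose $e=\{u,v\}\in F$ with probability $p_e$ proportional to
$$\pi_e=\min\{d_u,\ d_v,\ m/(\epsilon n)\}.$$
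Since $\sum_{\{u,v\}\in E}(1/d_u+1/d_v)=n$, we have $\sum_{e\in F}1/\pi_e\le(1+\epsilon)n$. By the Cauchy–Schwarz inequality,
$$\sum_{e\in F}\pi_e\ge\frac{m^2}{\kappa n},\qquad\kappa=\frac{1+\epsilon}{(1-4\epsilon)^2}\le2.$$
Consequently,
$$p_e\le\frac2{\epsilon m},\qquad\sum_{e\ni u}p_e\le\frac{\kappa n\,d_u^2}{m^2}.\tag{7}$$
This distribution does not depend on $s$ or $t$.

*(Deviation from the medians:)* Now fix $s,t$, and let $\phi$, $b$, and $\nu$ be as in (2) and Lemma III.2. Let $y=P\phi-\nu$, so that
$$\phi=\nu+y+D^{-1}b.\tag{8}$$
We use the norm $\|x\|^2=\sum d_ux(u)^2$. Define
$$z=\sum_{w\notin Z}|b_w|\,PD^{-1}\mathbf 1_w.$$
For $w\notin Z$, we have $\|PD^{-1}\mathbf 1_w\|^2=q(w)\le\gamma/\tau$. Thus $\|z\|^2\le4\gamma/\tau$.

Let $Q_{uw}=P_{uw}$ if $\phi(w)>\nu(u)$, and $Q_{uw}=0$ otherwise. Since $\nu(u)$ is a median, the row sums of $Q$ are at most $1/2$. Therefore, $(Qx)(u)^2\le\frac12\sum_wP_{uw}x(w)^2$, which gives $\|Q\|\le1/\sqrt2$. It follows that $(I-Q)^{-1}=\sum_{j\ge0}Q^j$ is nonnegative, has row sums at most $2$, and has norm at most $4$.

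By (8) and Lemma III.2,
$$y(u)\le\sum_wQ_{uw}\big(\phi(w)-\nu(u)\big)\le\sum_wQ_{uw}\Big(y(w)+\frac{|b_w|}{d_w}+\rho(u,w)\Big).$$
Using $0\le Q\le P$, $|b_w|\le1$, and $\omega\ge0$, we obtain
$$(I-Q)y\le a+z\le\beta\mathbf 1+(I-Q)\omega+z.$$
Hence, $y\le\omega+2\beta\mathbf 1+(I-Q)^{-1}z$. The same argument bounds $-y$, with $Q$ defined by the condition $\phi(w)<\nu(u)$. Let $\zeta$ be the element-wise maximum of the two resulting vectors $(I-Q)^{-1}z$. Then
$$|y|\le\omega+2\beta\mathbf 1+\zeta,\qquad\|\zeta\|^2\le128\gamma/\tau.\tag{9}$$

*(Currents:)* For $e=\{u,v\}\in F$, (8), (9), and Lemma III.2 give $f_{st}(e)=X+Y$, where
$$X=\frac{b_u}{d_u}-\frac{b_v}{d_v},\qquad|Y|\le5\beta+\zeta(u)+\zeta(v).$$
We bound the square terms and the cross term of $X^2$ separately by (7):
$$\mathrm E[X^2]\le\frac{\kappa n}{m^2}\sum_ub_u^2+\frac2{\epsilon m\tau^2}\Big(\sum_u|b_u|\Big)^2\le\frac{2\kappa n}{m^2}+\frac{8n^2}{\epsilon^3m^3}.$$
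Similarly,
$$\mathrm E[Y^2]\le75\beta^2+\frac6{\epsilon m}\|\zeta\|^2\le75\beta^2+\frac{768\epsilon^2n}{m^2}.$$
Finally, $(X+Y)^2\le(1+\epsilon)X^2+(2/\epsilon)Y^2$. Since $\kappa=1+\mathcal O(\epsilon)$ and $m\le n^2$, we obtain (6). ∎

### B. Structural Robustness of Sparse Backbones

Our first theorem protects every pair of agents simultaneously.

**Theorem III.5.** *For any $0<\epsilon\le1$ there is a constant $C_\epsilon=\mathcal O(\epsilon^{-13})$ with the following property. For any $k\ge2$, every connected simple graph $\mathcal G$ with $n$ nodes has a $k$-backbone $\mathcal B$ such that*
$$r_{st}(\mathcal B)\le r_{st}(\mathcal G)+\frac{4+\epsilon}k+C_\epsilon\frac n{k^3}\qquad\text{for all }s,t\in V.\tag{10}$$

*Proof.* By rescaling $\epsilon$, it suffices to prove the claim for $\epsilon\le1/20$ with $4+\mathcal O(\epsilon)$ in place of $4+\epsilon$. If $k\le4/\epsilon^2$, any $k$-backbone works, since its resistances are less than $n\le64\epsilon^{-6}n/k^3$.

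Suppose that $k>4/\epsilon^2$. While the current graph has $m>kn/2$ edges, apply Lemma III.4 to it and delete a random edge from the resulting distribution. This edge satisfies $r_e\le2/(\epsilon k)\le\epsilon/2$. So the graph stays connected, and $1/(1-r_e)\le1+\epsilon$.

Fix $s,t$. By (R3) and (R4), each increment of $r_{st}$ lies in $[0,B]$, where $B=8/(\epsilon k)^2$. Its conditional mean given the past is at most $1+\epsilon$ times the right side of (6). For $x\ge1$,
$$\sum_{m>x}m^{-2}\le x^{-1}+x^{-2},\qquad\sum_{m>x}m^{-4}\le2x^{-3}.$$
Taking $x=kn/2\ge1/\epsilon$, we find that the deterministic bounds on the conditional means add up to at most
$$S=\frac{4+\mathcal O(\epsilon)}k+\mathcal O(\epsilon^{-13})\frac n{k^3}.\tag{11}$$

Let $\Sigma$ be the total increase of $r_{st}$. Since $\exp(\epsilon\theta)\le1+\epsilon(1+\epsilon)\theta$ for $\theta\in[0,1]$, successive conditioning gives
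$$\mathrm E\big[\exp(\epsilon\Sigma/B)\big]\le\exp\big(\epsilon(1+\epsilon)S/B\big).$$
By Markov's inequality,
$$\Pr\Big\{\Sigma>(1+\epsilon)S+\frac{2B\ln n}\epsilon\Big\}\le n^{-2}.$$
Hence, with probability at least $1/2$, no pair exceeds this threshold. The proof is completed by
$$\frac{2B\ln n}\epsilon\le\frac{16\sqrt n}{\epsilon^3k^2}\le\frac\epsilon k+\frac{64\,n}{\epsilon^7k^3}.\qquad∎$$

**Remark 1.** The assumption that $\mathcal G$ is simple is essential. For an integer $k$, replace each edge of a path by $k$ parallel edges. The resistance between the two ends is $(n-1)/k$. By (R1), it is at least $2(n-1)^2/(kn)$ in any $k$-backbone. Thus the error on multigraphs can be of order $n/k$.

For the structural vulnerability, no randomness is needed. *Greedy pruning* repeatedly deletes a non-bridge edge whose removal increases $\mathcal H^*$ the least. Let $\mathcal G_k$ be the first graph in this sequence that has average degree at most $k$. It is a $k$-backbone, and it can be computed in polynomial time.

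**Theorem III.6.** *For any connected simple graph $\mathcal G$ with $n$ nodes, any $k\ge2$, and any $0<\epsilon\le1$,*
$$\Delta_k(\mathcal G)\le\mathcal H^*(\mathcal G_k)-\mathcal H^*(\mathcal G)\le\frac{1+\epsilon}k+C_\epsilon\frac n{k^3},\tag{12}$$
*where $C_\epsilon=\mathcal O(\epsilon^{-13})$.*

*Proof.* As in the previous proof, we may assume that $\epsilon\le1/20$ and $k>4/\epsilon^2$. At each step, the greedy increment is at most the expected increment for the random edge that Lemma III.4 provides in the current graph. By (1), this is at most one quarter of the largest expected increment of a resistance. The total increase is therefore at most $S/4$, with $S$ as in (11). Rescaling $\epsilon$ gives (12). ∎

We will also use the multiplicative guarantee of [9], [10], which we restate for graphs.

**Lemma III.7.** *The quantity $(m-n+2)\mathcal H^*$ does not increase during greedy pruning.*

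*Proof.* Let $\iota_e$ be the increase of $\mathcal H^*$ caused by deleting a non-bridge edge $e$. By (1), (R1), and (R4), $\sum_e(1-r_e)\iota_e\le\mathcal H^*$. By (R2), $\sum_e(1-r_e)=m-n+1$. Both sums are over the non-bridge edges. Thus $\min_e\iota_e\le\mathcal H^*/(m-n+1)$, which is the claim. ∎

### C. Graphs with Extremal Pruning Loss

The term $n/k^3$ reflects an obstacle that involves both the average degree and the average distance. Let $\mathcal B$ be a $k$-backbone of $\mathcal G$. Taking $g$ in (R1) to be the distance from $s$ in $\mathcal G$ gives $r_{st}(\mathcal B)\ge2\delta_{st}^2/(kn)$. By (1) and convexity,
$$\mathcal H^*(\mathcal B)\ge\frac{(n-1)\,\tilde\delta(\mathcal G)^2}{2kn^2}.\tag{13}$$
Thus a network that is robust despite having long distances cannot be pruned cheaply. Our next result uses this observation to determine the worst case at every level of robustness.

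**Theorem III.8.** *Let $3\le k\le n/2$ and $h\ge\mathcal H^*(\mathcal K_n)$. Over the connected simple graphs with $n$ nodes,*
$$\max_{\mathcal G:\ \mathcal H^*(\mathcal G)\le h}\Delta_k(\mathcal G)=\Theta\left(\frac1k+\min\Big\{\frac n{k^3},\ \frac{n^{1/3}h^{2/3}}k\Big\}\right),\tag{14}$$
*and greedy pruning achieves the upper bound. In particular,*
$$\Delta(n,k)=\Theta\Big(\frac1k+\frac n{k^3}\Big).\tag{15}$$

*Proof.* Let $k'=\max\{k,(n/h)^{1/3}\}$. The minimum in (14) equals $n/(kk'^2)$.

*(Upper bound:)* If $k'=k$, apply Theorem III.6. Otherwise $h=n/k'^3$, and the same theorem gives
$$\mathcal H^*(\mathcal G_{k'})=\mathcal O\Big(\frac1{k'}+\frac n{k'^3}\Big).$$
The graph $\mathcal G_{k'}$ has $m-n+2\le k'n/2$. If any further edge is deleted, then $\mathcal G_k$ has $\lfloor kn/2\rfloor$ edges, so it has $m-n+2\ge kn/6$. In either case, Lemma III.7 yields
$$\mathcal H^*(\mathcal G_k)\le\frac{3k'}k\,\mathcal H^*(\mathcal G_{k'})=\mathcal O\Big(\frac1k+\frac n{kk'^2}\Big).$$

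*(Lower bound:)* Let $N=\lceil729k'\rceil$. It suffices to find an admissible graph whose loss is at least a constant times $\max\{1/k,\ n/(kN^2)\}$.

If $N>\sqrt n$, this maximum is $1/k$, and we take the complete graph. By (1),
$$\Delta_k(\mathcal K_n)\ge\frac{(n-1)(n-1-k)}{2kn^2}\ge\frac3{32k}.\tag{16}$$

If $N\le\sqrt n$, the maximum is $n/(kN^2)$. Split $\{1,\dots,n\}$ into $\lfloor n/N\rfloor$ consecutive layers of size $N$, adding any remaining nodes to the last layer. Let $\mathcal G$ consist of all the edges between consecutive layers.

A unit flow from $s$ to $t$ can be formed in three parts. Spread it evenly from $s$ over an adjacent layer, pass it evenly from layer to layer until it reaches a layer adjacent to $t$, and collect it at $t$. These parts have energies at most $1/N$, $n/N^3$, and $1/N$. Since $1/N\le n/N^3$, their sum has energy at most $9n/N^3$. By (R1) and (1),
$$\mathcal H^*(\mathcal G)\le\frac{9n}{4N^3}\le\min\Big\{h,\ \frac n{324kN^2}\Big\}.$$

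On the other hand, the labels of adjacent nodes differ by less than $3N$, and the average of $|s-t|$ over distinct nodes is $(n+1)/3$. So $\tilde\delta(\mathcal G)\ge(n+1)/(9N)$. By (13), every $k$-backbone has $\mathcal H^*(\mathcal B)\ge n/(162kN^2)$. Hence, $\Delta_k(\mathcal G)\ge n/(324kN^2)$, as required.

Finally, (15) is the case $h=n$, in which every connected graph is admissible. ∎

By (15), the average degree needed to guarantee a fixed additive loss on every graph is $\Theta(n^{1/3})$, with constants depending on that loss. This corresponds to $\Theta(n^{4/3})$ edges. For denser backbones, we can also identify the leading constant.

**Theorem III.9.** *For $2\le k\le n/25$,*
$$\Delta(n,k)\ge\frac1k\Big(1-5\sqrt{k/n}\Big).\tag{17}$$
*Moreover, if $k/\sqrt n\to\infty$ and $k/n\to0$, then*
$$k\,\Delta(n,k)\to1,\qquad k\,\Delta_k(\mathcal K_n)\to\frac12.\tag{18}$$

*Proof.* Let $N=\lceil\sqrt{kn}\rceil\le n/2$, and let $\mathcal G$ be the complete bipartite graph with sides of sizes $N$ and $n-N$. Its nonzero Laplacian eigenvalues are at least $N$, so
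$$\mathcal H^*(\mathcal G)\le\frac1{2N}\le\frac{\sqrt{k/n}}{2k}.$$

Consider any $k$-backbone $\mathcal B$, and let $d_s$ denote its degrees. The nodes on the larger side are pairwise nonadjacent, so their degrees sum to at most $kn/2$. For any two of them, (R1) with $g=\mathbf 1_s/d_s-\mathbf 1_t/d_t$ gives $r_{st}(\mathcal B)\ge1/d_s+1/d_t$. Summing over these pairs and using the Cauchy–Schwarz inequality,
$$\mathcal H^*(\mathcal B)\ge\frac{(n-N-1)(n-N)^2}{kn^3}\ge\frac1k\Big(1-\frac{3N+1}n\Big)\ge\frac{1-4\sqrt{k/n}}k.$$
This proves (17). The first limit in (18) follows from (17) and (12), since $\epsilon$ is arbitrary.

For the second limit, Lemma III.7 applied to $\mathcal K_n$ gives $\Delta_k(\mathcal K_n)\le1/(2(k-2))$. The first inequality in (16) gives the matching lower bound. ∎

By (1), every $k$-backbone increases some resistance by at least $4\Delta_k(\mathcal G)$. Accordingly, the order of the error in (10) is optimal for $3\le k\le n/2$, and the constant $4$ cannot be reduced.

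## IV. Numerical Results

We compare the three graph families of Section III-C by evaluating closed-form bounds. No simulation is involved.

Consider the layered graph with $\ell$ layers of exactly $N$ nodes. The vectors that are constant on each layer give $N$ times the Laplacian eigenvalues of a path with $\ell$ nodes. The zero-sum vectors supported on one layer give the eigenvalue $N$ for an end layer and $2N$ otherwise. Hence,
$$\mathcal H^*(\mathcal G)=\frac1{2nN}\Big(\frac{\ell^2-1}6+\frac{(\ell+2)(N-1)}2\Big).$$
In any $k$-backbone, the Rayleigh quotient of the centered layer index gives $1/\lambda_2\ge(\ell^2-1)/(6k)$. The other $n-2$ nonzero eigenvalues sum to at most $kn$. Therefore,
$$\mathcal H^*(\mathcal B)\ge\frac1{2nk}\Big(\frac{\ell^2-1}6+\frac{(n-2)^2}n\Big).$$

Table I lists the resulting lower bounds for $N=2k$, together with those from (16) and (17).

**Table I.** Lower bounds on $k\,\Delta_k(\mathcal G)$ for $n=10^6$, rounded down.

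| Graph | $k=10$ | $k=100$ | $k=1000$ |
|---|---|---|---|
| Complete | 0.49 | 0.49 | 0.49 |
| Complete bipartite, $N=\lceil\sqrt{kn}\rceil$ | 0.98 | 0.95 | 0.84 |
| Layered, $N=2k$ | 104 | 1.41 | 0.38 |

The layered graph gives the largest bound for sparse backbones, and the bipartite graph takes over as $k$ grows. This agrees with the two terms in (15).

## V. Conclusion

We studied the structural robustness that is lost when a connected simple network is pruned to average degree $k$ under a unit cap on the weights. For $3\le k\le n/2$, the worst-case loss has order $1/k+n/k^3$, and greedy deletion achieves this order. A single backbone also preserves every pairwise resistance to the same order. Thus the $1/k$ trade-off found in [1] extends, as an additive loss, to all such networks once $k$ is at least of order $\sqrt n$. For sparser backbones, long distances create a second obstacle.

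Two questions remain open. We have not determined the leading constant of $\Delta(n,k)$ for $1\ll k\ll\sqrt n$, and our constant $C_\epsilon$ is large and has not been optimized. It would also be interesting to know whether one backbone can satisfy the analogue of (14) for all pairs at once, with $r_{st}(\mathcal G)$ in place of $h$.
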